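# Gradient-type regularization with uniformly smooth data spaces and arbitrary solution spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear ill-posed equations whose linearizations are uniformly bounded and satisfy the tangential cone condition, with any constant $L<1$, on a bounded convex set. The data space must have an equivalent $p$-smooth norm, but the solution space may be any Banach space. If the set contains the relevant sublevel set of a convex penalty, a two-level gradient method meets the discrepancy principle after $O(\log(1/\delta))$ nonlinear evaluations and $O(\delta^{-p/(p-1)})$ linear steps. The penalty of its output does not exceed that of any solution in the set. Both orders are optimal for deterministic methods on this class, and the assumption on the data space cannot be dropped. Under the hypotheses of the regularization theorem of Hein and Kazimierski, the method converges in norm and has a strictly smaller cost exponent. The constants in the cost bounds are in general not explicit.

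**Key words:** iterative regularization, Landweber iteration, non-reflexive Banach spaces, tangential cone condition, discrepancy principle, complexity

**AMS subject classifications:** 47J06, 65J20, 46B20, 46B80

## 1 Introduction

This paper concerns the stable solution of an equation

$$F(x)=y, \tag{1}$$

where $F$ maps a subset $\mathcal D(F)$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. The right-hand side is known only through data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Iterative methods for (1) are usually stopped once $\|F(x)-y^\delta\|\le\tau\delta$, and they are analysed under the tangential cone condition of [6].

Building on [22] and [16], Hein and Kazimierski [9] studied the accelerated Landweber iteration

$$x_{n+1}^*=x_n^*-\mu_nF'(x_n^\delta)^\star J_p\big(F(x_n^\delta)-y^\delta\big),\qquad x_{n+1}^\delta=J^*_{s^*}(x^*_{n+1}),$$

in which $\mu_n$ comes from a line search in $\mathcal X^*$. Their main result [9, Lemma 4.2, Theorems 5.3 and 5.4] requires an $s$-convex and smooth space $\mathcal X$, a uniformly smooth space $\mathcal Y$, a bounded continuous derivative, a cone constant $L<1$ on a ball, and an inclusion of null spaces. For a sufficiently good initial guess and $\tau>(1+L)/(1-L)$, the iteration then stops after $O(\delta^{-s})$ steps. Its output tends to the solution nearest to the initial guess in the Bregman distance.

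Later work admits non-smooth uniformly convex penalties [14], also in inexact Newton methods [19]. Continuity of the derivative and smoothness of $\mathcal Y$ can be exchanged for a compactness condition [2, 21, 1]. Rates are proved in [12, 13] for Hilbert data spaces and strongly convex penalties, with an additional range condition in the nonlinear case. All these results need uniform convexity on the side of the unknown, which excludes the norms of $\ell^1$, $L^1$ and spaces of measures as penalties.

The closest result we know without uniform convexity is due to Kaltenbacher and Previatti de Souza [15]. Their Gauss–Newton methods work in general Banach spaces and stop after $O(\log(1/\delta))$ steps if $L<1/3$. Each step is a convex minimization problem.

We show that the geometry of $\mathcal Y$ alone suffices for the whole range $L<1$. Let $\mathcal Y$ have an equivalent $p$-smooth norm, as every uniformly smooth space does for some $p>1$, and put $p^*=p/(p-1)$. Under assumptions (A1)–(A4) below we obtain the following for a new algorithm.

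* For **every** Banach space $\mathcal X$, it stops after $O(\log(1/\delta))$ evaluations of $F$ and $O(\delta^{-p^*})$ linear steps. The constants do not depend on the geometry of $\mathcal X$. The set on which the cone condition holds may have empty interior, and $F$ need not be differentiable.
* Neither order can be improved on this class by a deterministic method. If $\mathcal Y$ is also arbitrary, then for $L=10/11$ there is no dimension-independent bound at all.
* In the setting of [9], the $O(\delta^{-s})$ nonlinear steps are replaced by $O(\log(1/\delta))$ nonlinear evaluations and $O(\delta^{-sp^*/(s+p^*)})$ linear steps. Norm convergence to the same solution holds with the same conditions on $L$, $\tau$ and the initial guess. Smoothness of $\mathcal X$, continuity of $F'$ and the null space condition are not needed, and source conditions give rates.

Several ingredients are known. Half-spaces containing all solutions underlie [9] and [23]. Our inner iteration combines the conditional gradient method [4], in the norm-minimizing spirit of [7], with Lan's accelerated level scheme [18] and Haugazeau's projection [8]. The new step is the bound on the outer iteration. In place of a decreasing Bregman distance it uses a concentration argument of Kalton and Randrianarivony [17] from the nonlinear geometry of Banach spaces.

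Section 2 collects the assumptions, and Section 3 describes the algorithm. Its auxiliary convex problem is treated in Section 4. Section 5 contains the main theorems, and Section 6 gives three examples on their sharpness.

## 2 Preliminaries

All spaces are real, and $t_+:=\max\{t,0\}$. We make the following assumptions.

**(A1)** There are $p\in(1,2]$, $G\ge2$, $\Lambda\ge1$ and a norm $|\cdot|$ on $\mathcal Y$ with $|v|\le\|v\|\le\Lambda|v|$ and

$$|v+d|^p+|v-d|^p\le2|v|^p+G|d|^p,\qquad v,d\in\mathcal Y. \tag{2}$$

**(A2)** The set $\mathcal B\subseteq\mathcal D(F)$ is convex and has diameter at most $D<\infty$. The solution set $S:=\{z\in\mathcal B:F(z)=y\}$ contains an element $x_*$.

**(A3)** There are $L\in[0,1)$ and linear operators $A(x):\mathcal X\to\mathcal Y$ with $\|A(x)\|\le K$ and

$$\|F(\tilde x)-F(x)-A(x)(\tilde x-x)\|\le L\|F(\tilde x)-F(x)\|,\qquad x,\tilde x\in\mathcal B. \tag{3}$$

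**(A4)** The initial guess $x_0$, the penalty $\Theta$ and the number $\Theta_*:=\inf_S\Theta$ fall under one of two cases.

* **(I)** $\mathcal X$ is arbitrary. The functional $\Theta:\mathcal X\to[0,\infty]$ is convex, $\Theta(x_0)=0$, and $\Theta(x_i)\to0$ implies $x_i\to x_0$. Moreover, $\Theta_*<\infty$ and $\{\Theta\le\Theta_*\}\subseteq\mathcal B$.
* **(II)** $\mathcal X$ is $s$-convex, $s\ge2$, and $\Theta(x)=\frac1s\|x\|^s-\frac1s\|x_0\|^s-\langle x_0^*,x-x_0\rangle$ with $x_0^*\in J_s(x_0)$ is the Bregman distance from $x_0$. The set $\mathcal B$ is the closed ball of radius $\varrho$ about $x_*$, $D=2\varrho$, and $\Theta(x_*)<C_s\varrho^s/s$.

Here $J_s$ is the subdifferential of $\frac1s\|\cdot\|^s$, and $C_s>0$ is the constant of the Xu–Roach inequality [9, (4)], which reads

$$\Theta(\tilde x)\ge\Theta(x)+\langle\xi,\tilde x-x\rangle+\frac{C_s}{s}\|\tilde x-x\|^s,\qquad \xi\in\partial\Theta(x). \tag{4}$$

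Let us comment on these conditions. By Pisier's theorem [20], every uniformly smooth space satisfies (A1) for some $p>1$. For $L^q$ with $1<q<\infty$ one can take $p=\min\{q,2\}$ and $\Lambda=1$. The usual choice in (A3) is $A(x)=F'(x)$.

Case (II) is the setting of [9]. Case (I) holds for $\Theta=\|\cdot-x_0\|$ whenever $\mathcal B$ is a closed ball about $x_0$ that contains a solution. It holds for any $\mathcal B\ni x_0$ as in (A2) if the indicator function of $\mathcal B$ is added to this penalty.

Let $J_p(v)$ be a subgradient of $\frac1p|\cdot|^p$ at $v$. Inserting $|v-d|^p\ge|v|^p-p\langle J_p(v),d\rangle$ into (2) gives

$$|v+d|^p\le|v|^p+p\langle J_p(v),d\rangle+G|d|^p. \tag{5}$$

In particular, $|\cdot|^p$ is differentiable. From (3) we obtain

$$(1-L)\|F(\tilde x)-F(x)\|\le\|A(x)(\tilde x-x)\|\le2\|F(\tilde x)-F(x)\|,\qquad x,\tilde x\in\mathcal B. \tag{6}$$

We fix $\tau>(1+L)/(1-L)$ and write

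$$r(x):=\|F(x)-y^\delta\|,\qquad \vartheta:=L+\frac{1+L}{\tau}\in(0,1),\qquad\gamma:=1-\vartheta .$$

The set $\mathcal C:=\mathcal B\cap\{\Theta\le\Theta_*\}$ is convex and contains $x_0$. In case (II) the latter follows from (4). The algorithm knows neither $\Theta_*$ nor $\mathcal C$.

For $x\in\mathcal B$ with $r(x)>\tau\delta$, choose any $w\in\mathcal Y^*$ with $\|w\|=1$ and $\langle w,F(x)-y^\delta\rangle=r(x)$. Define the affine function

$$\ell_x(u):=\gamma+\frac{\langle A(x)^\star w,u-x\rangle}{r(x)}.$$

**Lemma 2.1.** *Assume (A2) and (A3). If $x\in\mathcal B$, $r(x)>\tau\delta$ and $z\in S$, then*

$$\|F(x)-y^\delta+A(x)(z-x)\|\le\vartheta r(x),\qquad \ell_x(z)\le0,\qquad\gamma r(x)\le KD.$$

**Proof.** By (3), the norm on the left is at most $\delta+L\|F(x)-y\|\le Lr(x)+(1+L)\delta\le\vartheta r(x)$. Applying $w$ gives $\langle A(x)^\star w,z-x\rangle\le-\gamma r(x)$. The other two claims follow. ■

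The next lemma provides the only operation with $\Theta$ that is needed in case (I).

**Lemma 2.2.** *Assume (A2) and case (I) of (A4). Let $h$ be a continuous affine function on $\mathcal X$ with $h\le0$ on $S$. Then there is $u\in\mathcal X$ with*

$$h(u)\le\tfrac12,\qquad\Theta(u)\le\inf\{\Theta(x):h(x)\le0\}, \tag{7}$$

*and every such $u$ belongs to $\mathcal C$.*

**Proof.** The infimum $m$ in (7) is at most $\Theta_*$, which proves the last claim. If $h(x_0)\le\frac12$, take $u=x_0$.

Otherwise $m>0$, because $m=0$ would give a sequence in $\{h\le0\}$ converging to $x_0$. Put $\lambda:=1/(2h(x_0))\in(0,1)$ and choose $\tilde u$ with $h(\tilde u)\le0$ and $\Theta(\tilde u)\le m/(1-\lambda)$. Then $u:=\lambda x_0+(1-\lambda)\tilde u$ satisfies (7). ■

For $\Theta=\|\cdot-x_0\|$ this is an explicit gradient step. If $h(x_0)>\frac12$ and $g$ is the linear part of $h$, one can take

$$u=x_0-\frac{h(x_0)}{\|g\|}\,d,\qquad\text{where }\|d\|\le1,\quad\langle g,d\rangle\ge(1-\lambda)\|g\|.$$

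In $\ell^1$, for example, a signed coordinate vector can serve as $d$.

## 3 The algorithm

Lemma 2.2 with $h=\ell_x/\gamma$ produces $u\in\mathcal C$ such that the linearized residual decreases from $x$ in the direction $u-x$. This does not yet give descent for $r$. At $x+t(u-x)$, the remainder permitted by (3) is of first order in $t$ and may exceed the gain.

We therefore keep the functions $\ell_x$ of unsuccessful trial points as constraints, and we test arithmetic means of the points computed so far. For points $q_1,q_2,\dots$ and a nonempty finite index set $I$, write

$$q_I:=\frac1{\#I}\sum_{i\in I}q_i .$$

**Algorithm 3.1.**

**(S0)** Set $x_0^\delta:=x_0$ and $n:=0$.

**(S1)** If $r(x_n^\delta)\le\tau\delta$, STOP and return $x^\delta:=x_n^\delta$. Otherwise set $a:=x_n^\delta$, $\varepsilon:=r(a)$ and $j:=1$.

**(S2)** Use Algorithm 4.1 to find $q_j\in\mathcal C$ with $P_j(q_j)\le2$, where

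$$P_j(x):=\frac{|F(a)-y^\delta+A(a)(x-a)|^p}{(\vartheta\varepsilon)^p}+\Big(\frac4\gamma\Big)^p\sum_{\emptyset\ne I\subseteq\{1,\dots,j-1\}}\ell_{q_I}(x)_+^p .$$

**(S3)** Evaluate $r(q_I)$ for the sets $I\subseteq\{1,\dots,j\}$ that contain $j$. If one of them satisfies

$$r(q_I)\le\max\{\varepsilon/2,\tau\delta\},$$

set $x_{n+1}^\delta:=q_I$, increase $n$ by one and go to (S1). Otherwise store the functions $\ell_{q_I}$, increase $j$ by one and go to (S2).

One pass through (S2) and (S3) is called a *round*. Every rejected mean lies in $\mathcal C$ and has residual greater than $\max\{\varepsilon/2,\tau\delta\}$, so its function $\ell_{q_I}$ is defined.

**Lemma 3.1.** *Assume (A1)–(A4). The functional $P=P_j$ is convex and differentiable, satisfies $P\le1$ on $S$, and obeys*

$$P(\tilde x)\le P(x)+\langle P'(x),\tilde x-x\rangle+H\|\tilde x-x\|^p,\qquad x,\tilde x\in\mathcal X, \tag{8}$$

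*with $H=\big(G\vartheta^{-p}+2^{j}(8/\gamma)^p\big)(K/\varepsilon)^p$. Furthermore, $P_j(q_j)\le2$ implies*

$$\|A(a)(q_j-a)\|\le3\Lambda\varepsilon,\qquad \ell_{q_I}(q_j)\le\gamma/2\quad\text{whenever }\max I<j. \tag{9}$$

**Proof.** Convexity and differentiability are clear, and Lemma 2.1 gives $P\le1$ on $S$. The function $t\mapsto t_+^{p-1}$ is Hölder continuous with exponent $p-1$ and constant one. Hence

$$(t+d)_+^p\le t_+^p+p\,t_+^{p-1}d+|d|^p,\qquad t,d\in\mathbb R.$$

Each $\ell_{q_I}$ has Lipschitz constant at most $2K/\varepsilon$, and there are fewer than $2^j$ of them. Together with (5), this proves (8).

If $P_j(q_j)\le2$, every term of $P_j(q_j)$ is at most $2$. This gives the second part of (9), and also

$$\|F(a)-y^\delta+A(a)(q_j-a)\|\le2\Lambda\vartheta\varepsilon. \tag{10}$$

The first part of (9) follows by the triangle inequality. ■

**Remark 3.1.** By (3) and (10), $r(q_1)\le2\Lambda\vartheta\varepsilon+L(r(q_1)+\varepsilon)$. Thus the first round always succeeds if $4\Lambda\vartheta+3L\le1$. In that case Algorithm 3.1 is an inexact Newton method. The further rounds serve to cover all $L<1$ and all $\tau>(1+L)/(1-L)$.

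## 4 On the auxiliary problem

Step (S2) requires us to decrease a convex functional $P$ without leaving the unknown set $\mathcal C$. We do so by averaging points that minimize $\Theta$ over sets containing $S$.

**Algorithm 4.1.** Set $u_0:=v_0:=x_0$ and $\xi_0:=0$. For $k=0,1,\dots$ perform the following steps.

**(T1)** If $P(v_k)\le2$, return $v_k$.

**(T2)** Set $t_k:=2/(k+2)$, $\tilde v_k:=(1-t_k)v_k+t_ku_k$ and

$$h_k(u):=P(\tilde v_k)+\langle P'(\tilde v_k),u-\tilde v_k\rangle-1.$$

**(T3)** In case (I), choose $u_{k+1}$ according to (7) with $h=h_k$. In case (II), let $u_{k+1}$ minimize $\Theta$ on

$$Q_k:=\{u:\ h_k(u)\le0,\ \langle\xi_k,u-u_k\rangle\ge0\},$$

and choose $\xi_{k+1}\in\partial\Theta(u_{k+1})$ with $\langle\xi_{k+1},u-u_{k+1}\rangle\ge0$ for all $u\in Q_k$.

**(T4)** Set $v_{k+1}:=(1-t_k)v_k+t_ku_{k+1}$.

We call one such iteration a *linear step*. For $P=P_j$ it needs one application each of $A(a)$, $A(a)^\star$ and $J_p$, one execution of (T3), and vector operations with the stored functions. It does not evaluate $F$.

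In case (II), the optimality condition gives

$$u_{k+1}=J^*_{s^*}\big(x_0^*+\nu\xi_k-\mu P'(\tilde v_k)\big),\qquad\mu,\nu\ge0,$$

where $J^*_{s^*}$ is the inverse of $J_s$. So (T3) is a two-parameter version of the line search in [9].

Define the exponent

$$\beta:=p^*\quad\text{in case (I)},\qquad\beta:=\Big(\frac1{p^*}+\frac1s\Big)^{-1}\quad\text{in case (II)}. \tag{11}$$

**Lemma 4.1.** *Assume (A2) and (A4). Let $P$ be convex and differentiable, with $P\le1$ on $S$, and let (8) hold. Then Algorithm 4.1 is well defined, all $u_k$ and $v_k$ lie in $\mathcal C$, and it stops after at most $1+(8HD^p)^{\beta/p}$ steps.*

**Proof.** Convexity gives $h_k\le P-1$, so $h_k\le0$ on $S$. Put $d_i:=\|u_{i+1}-u_i\|$. We first show that $u_k\in\mathcal C$ and

$$\sum_{i<k}d_i^p\le D^pk^{\,p-p/\beta}. \tag{12}$$

In case (I) both claims follow from Lemma 2.2, since $d_i\le D$ and $p-p/\beta=1$.

In case (II) we have $S\subseteq Q_0$. Suppose that $S\subseteq Q_k$. The space $\mathcal X$ is reflexive, and $\Theta$ is continuous, convex and coercive. Hence $u_{k+1}$ exists, and the optimality condition supplies $\xi_{k+1}$. It follows that $S\subseteq Q_{k+1}$ and $\Theta(u_{k+1})\le\Theta_*$. By (4),

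$$\frac{C_s}s\|x_*-u_{k+1}\|^s\le\Theta(x_*)-\Theta(u_{k+1})<\frac{C_s}s\varrho^s,$$

so $u_{k+1}\in\mathcal C$. Since $u_{k+1}\in Q_k$, inequality (4) also gives $\frac{C_s}sd_k^s\le\Theta(u_{k+1})-\Theta(u_k)$. Therefore $\sum_id_i^s\le\varrho^s$. Hölder's inequality yields $\sum_{i<k}d_i^p\le\varrho^pk^{1-p/s}$, which implies (12).

In both cases $v_k\in\mathcal C$ by convexity, and $h_k(u_{k+1})\le\frac12$. As $v_{k+1}-\tilde v_k=t_k(u_{k+1}-u_k)$, inequality (8) shows that

$$P(v_{k+1})\le1+h_k(v_{k+1})+Ht_k^pd_k^p\le(1-t_k)P(v_k)+\tfrac32t_k+Ht_k^pd_k^p .$$

With $\eta_k:=P(v_k)-\frac32$, multiplication by $(k+1)(k+2)$ gives

$$(k+1)(k+2)\eta_{k+1}\le k(k+1)\eta_k+4H(k+1)^{2-p}d_k^p .$$

Summing and using (12), we obtain for $k\ge1$

$$\eta_k\le4Hk^{-p}\sum_{i<k}d_i^p\le4HD^pk^{-p/\beta}.$$

This is at most $\frac12$ once $k\ge(8HD^p)^{\beta/p}$. ■

## 5 Convergence results

It remains to bound the number of rounds between two updates of $x_n^\delta$. Exchanging one point in a mean of $k$ points will be seen to change the value of $F$ by only $O(\varepsilon/k)$. On the other hand, the value at a rejected mean differs by a fixed multiple of $\varepsilon$ from the value at every mean of later points. The following lemma shows that these two properties cannot persist. It is a finite form of the concentration theorem in [17], whose method of iterated weak limits we follow.

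**Lemma 5.1.** *For $p\in(1,2]$, $G\ge2$ and $\theta>0$ there are integers $k\ge1$ and $M\ge2k$ with the following property. Let $Z$ be a Banach space whose norm satisfies (2). Let $f$ map the $k$-element subsets of $\{1,\dots,M\}$ into $Z$, with*

$$|f(I)-f(I')|\le1/k\qquad\text{whenever }\#(I\cap I')=k-1. \tag{13}$$

*Then there are $I,I'$ with $\max I<\min I'$ and $|f(I)-f(I')|<\theta$.*

**Proof.** Fix $k$ with $2(2G)^{1/p}k^{-1/p^*}<\theta$. Suppose that a counterexample $(Z_M,f_M)$ exists for every $M\ge2k$. After a translation, $f_M(\{1,\dots,k\})=0$, and then $|f_M|\le1$ by (13).

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $Z$ be the ultraproduct of the $Z_M$. The $f_M$ induce a bounded map $f$ from the $k$-element subsets of $\mathbb N$ into $Z$. It satisfies (13) and

$$|f(I)-f(I')|\ge\theta\qquad\text{whenever }\max I<\min I'. \tag{14}$$

Inequality (2) passes to $Z$. Thus $Z$ satisfies (5) and is uniformly smooth, hence reflexive.

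Write sets as increasing tuples, and define successively for $j=k,\dots,1$

$$f(i_1,\dots,i_{j-1}):=\operatorname*{weak-lim}_{i\to\mathcal U}f(i_1,\dots,i_{j-1},i).$$

The last step defines $f(\emptyset)$. Take limits in the last $k-j$ arguments of (13) and use weak lower semicontinuity of the norm. This gives

$$|f(i_1,\dots,i_{j-1},i)-f(i_1,\dots,i_{j-1},i')|\le1/k$$

for all admissible $i,i'$. Letting $i'\to\mathcal U$, we see that

$$d_i:=f(i_1,\dots,i_{j-1},i)-f(i_1,\dots,i_{j-1})$$

satisfies $|d_i|\le1/k$. By definition, $d_i$ tends weakly to zero along $\mathcal U$.

Put $v:=f(i_1,\dots,i_{j-1})-f(\emptyset)$. There are arbitrarily large $i$ with $p\langle J_p(v),d_i\rangle\le Gk^{-p}$. For these $i$, inequality (5) gives

$$|v+d_i|^p\le|v|^p+2Gk^{-p}.$$

Choosing $i_1<\dots<i_k$ in this way, we obtain sets $I$ with arbitrarily large minimum and $|f(I)-f(\emptyset)|^p\le2Gk^{1-p}$. Two such sets with $\max I<\min I'$ contradict (14), by the choice of $k$. ■

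**Lemma 5.2.** *Assume (A1)–(A4). There is an integer $M$, depending only on $L,\tau,p,G,\Lambda$, such that Algorithm 3.1 finds each new iterate $x_{n+1}^\delta$ within $M$ rounds.*

**Proof.** Take $k$ and $M$ from Lemma 5.1 with $\theta:=\gamma(1-L)^2/(192\Lambda^2)$. Each round is finite by Lemmas 3.1 and 4.1. Suppose that the first $M$ rounds all fail, and let $Q\subseteq\mathcal C$ be the convex hull of $q_1,\dots,q_M$.

The first inequality in (9) extends to all $x\in Q$ by convexity. By (6), it gives $\|F(x)-F(a)\|\le3\Lambda\varepsilon/(1-L)$ on $Q$. Applying (6) once more, we get

$$\|A(x)(\tilde x-x)\|\le\frac{12\Lambda\varepsilon}{1-L},\qquad x,\tilde x\in Q. \tag{15}$$

Let $\#I=k$, and let $I'$ arise from $I$ by replacing $i$ with $i'$. Then

$$q_{I'}-q_I=\frac1k\big[(q_{i'}-q_I)-(q_i-q_I)\big].$$

We apply $A(q_I)$ and use (15) and (6) to obtain

$$|F(q_{I'})-F(q_I)|\le\frac{24\Lambda\varepsilon}{(1-L)^2k}. \tag{16}$$

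Next let $\max I<\min I'$. Since $\ell_{q_I}$ is affine, (9) gives $\ell_{q_I}(q_{I'})\le\gamma/2$. The mean $q_I$ was rejected, so

$$\|A(q_I)(q_{I'}-q_I)\|\ge\frac\gamma2r(q_I)\ge\frac{\gamma\varepsilon}4 .$$

By (6) and (A1),

$$|F(q_{I'})-F(q_I)|\ge\frac{\gamma\varepsilon}{8\Lambda}. \tag{17}$$

In view of (16) and (17), the map $f(I):=(1-L)^2F(q_I)/(24\Lambda\varepsilon)$ contradicts Lemma 5.1. ■

We can now prove the main result.

**Theorem 5.1.** *Assume (A1)–(A4) and $\tau>(1+L)/(1-L)$. There is a constant $c$, depending only on $L,\tau,p,G,\Lambda$, such that the following hold for every $\delta>0$ and all data with $\|y^\delta-y\|\le\delta$.*

*(i) Algorithm 3.1 stops, and its output satisfies*

$$x^\delta\in\mathcal B,\qquad\Theta(x^\delta)\le\Theta_*,\qquad\|F(x^\delta)-y\|\le(\tau+1)\delta. \tag{18}$$

*(ii) It uses $F$ and $A(\cdot)$ at no more than $c\log(2+KD/\delta)$ points.*

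*(iii) The number of linear steps, and the total number of applications of the operators $A(x)$ and $A(x)^\star$, are at most $c(KD/\delta)^\beta$, with $\beta$ from (11).*

*For $\delta=0$, all iterates lie in $\mathcal C$ and satisfy $\|F(x_n^0)-y\|\le2^{-n}\|F(x_0)-y\|$.*

**Proof.** By Lemmas 3.1, 4.1 and 5.2, all iterates are well defined and lie in $\mathcal C$. The statement for $\delta=0$ is then the acceptance rule in (S3).

Let $\delta>0$ and $\varepsilon_n:=r(x_n^\delta)$. Each update either halves the residual or meets the stopping rule. The algorithm therefore stops at some index $N$, and (i) follows.

For $N=0$ nothing else is needed. For $N\ge1$, the acceptance rule and Lemma 2.1 give

$$2^{N-1-n}\tau\delta<\varepsilon_n\le KD/\gamma,\qquad0\le n<N. \tag{19}$$

Hence $N\le1+\log_2\big(KD/(\gamma\tau\delta)\big)$. Each update examines fewer than $2^M$ means, which proves (ii).

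Update $n$ calls Algorithm 4.1 at most $M$ times. By Lemma 3.1, each call has $H\le c_1(K/\varepsilon_n)^p$. Apart from its linear steps, an update needs only a bounded number of operator applications. Since $KD/\varepsilon_n\ge\gamma$ and $1\le\beta\le p^*$, Lemma 4.1 bounds the cost of update $n$ by $c_2(KD/\varepsilon_n)^\beta$. Here $c_1$ and $c_2$ depend only on $L,\tau,p,G,\Lambda$. Finally, (19) gives

$$\sum_{n<N}\varepsilon_n^{-\beta}\le2(\tau\delta)^{-\beta},$$

and (iii) follows. ■

The inequalities (18) are the ones on which the analysis of the residual method rests [5]. That method obtains them by solving a nonconvex problem globally. Since Algorithm 3.1 provides them too, the usual arguments give convergence and rates. We include these for completeness.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the following hold as $\delta\to0$.*

*(i) In case (II), $\Theta$ has a unique minimizer $x^\dagger$ on $S$, and $x^\delta\to x^\dagger$ in norm. If $A(x^\dagger)^\star\omega\in\partial\Theta(x^\dagger)$ for some $\omega\in\mathcal Y^*$, then $\|x^\delta-x^\dagger\|=O(\delta^{1/s})$.*

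*(ii) In case (I), let $\Theta=\|\cdot-x_0\|$. Let $\mathcal X$ be reflexive or the dual of a separable space, and let $A(x_*)$ be weak\*-to-weak continuous. Then every sequence of outputs has a subsequence converging weak\* to a minimizer of $\Theta$ on $S$, and $\Theta(x^\delta)\to\Theta_*$. For $\mathcal X=\ell^1=c_0^*$ this subsequence converges in norm.*

*(iii) If in (ii) we have $\mathcal X=\ell^1$, $x_0=0$, $A(x_*)$ injective and $x_*$ finitely supported, then $\|x^\delta-x_*\|_{\ell^1}=O(\delta)$.*

*(iv) In either case, suppose that an error functional $E$ satisfies the variational source condition*

$$E(x)\le\Theta(x)-\Theta_*+\varphi(\|F(x)-y\|),\qquad x\in\mathcal C,$$

*with $\varphi$ nondecreasing. Then $E(x^\delta)\le\varphi((\tau+1)\delta)$.*

**Proof.** By (6) and (18),

$$S=\mathcal B\cap\big(x_*+\mathcal N(A(x_*))\big),\qquad\|A(z)(x^\delta-z)\|\le2(\tau+1)\delta\quad(z\in S). \tag{20}$$

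In case (II), $S$ is therefore weakly compact and convex, and (4) shows that $\Theta$ has exactly one minimizer on it. By (18) and (20), every weak cluster point of the outputs is such a minimizer. Hence $x^\delta\rightharpoonup x^\dagger$. For $\xi\in\partial\Theta(x^\dagger)$, inequalities (4) and (18) give

$$\frac{C_s}s\|x^\delta-x^\dagger\|^s\le-\langle\xi,x^\delta-x^\dagger\rangle\to0.$$

For $\xi=A(x^\dagger)^\star\omega$ the right-hand side is at most $2(\tau+1)\|\omega\|\delta$. This proves (i).

In (ii), the ball $\mathcal C$ is weak\* sequentially compact. By (20), the limit $\hat x$ of a weak\* convergent subsequence lies in $S\cap\mathcal C$, so $\Theta(\hat x)=\Theta_*$. Lower semicontinuity and (18) give $\Theta(x^\delta)\to\Theta_*$. In $\ell^1$, convergence of the coordinates and of the norms implies norm convergence.

In (iii) we have $S=\{x_*\}$. Let $T$ be a nonempty finite set containing the support of $x_*$, and put $h:=x^\delta-x_*$. From $\|x^\delta\|\le\|x_*\|$ we get $\|h_{T^c}\|\le\|h_T\|$, where subscripts denote restrictions. The set $\{d:\|d_T\|=1,\ \|d_{T^c}\|\le1\}$ is weak\* compact. On it, the positive and weak\* lower semicontinuous function $\|A(x_*)d\|$ has a minimum $m>0$. Thus (20) gives $\|h\|\le2\|h_T\|\le4(\tau+1)\delta/m$.

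Part (iv) is immediate from (18). ■

Conditions as in (iv) originate in [10]. Part (iii) gives the rate known for linear $\ell^1$-Tikhonov regularization [3].

**Remark 5.1.** The hypotheses of [9, Theorem 5.3] imply (A1)–(A4) in case (II), and there $\beta<s$. The solution in that theorem is a local minimizer of $\Theta$ on the convex set $S$, so it equals our $x^\dagger$. For the spaces $\mathcal X=L^{1.1}$ and $\mathcal Y=L^2$ used in the experiments of [9], we have $s=2$ and $\beta=1$. We do not claim that $\beta$ is optimal in case (II). Nor do we cover all smooth data spaces, which [9, Theorem 5.1] admits for exact data.

**Remark 5.2.** Lemma 5.1 is proved by compactness and gives no value for $M$. Outside the range of Remark 3.1, where one round suffices, the constant $c$ may be very large. Theorem 5.1 is thus a statement about the order in $\delta$, not about practical running times. The algorithm itself uses none of $M$, $K$, $D$, $G$ and $C_s$.

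## 6 Some examples on sharpness

We consider arbitrary deterministic methods that learn about the problem through *queries* of the form $F(x)$, $A(x)h$ or $A(x)^\star w$. In each example $y^\delta=y$, $x_0=0$, $\Theta=\|\cdot\|$, and $\mathcal B$ is the closed unit ball. The operator is constructed in response to the queries, as is usual for such lower bounds.

### a) The number of linear steps

The first example adapts the familiar simplex example for conditional gradient methods, see [11], to unrestricted use of an operator and its adjoint.

**Proposition 6.1.** *Let $\mathcal X=\ell^1(\Gamma)$ with $\Gamma$ uncountable, and let $\mathcal Y=\ell^p$ with $1<p\le2$. For every method making $n$ queries there is a linear problem satisfying (A1)–(A4), with $L=0$ and $K=D=2$, on which its output has residual at least $(n+2)^{-1/p^*}$.*

**Proof.** Let $y$ be the first coordinate vector of $\ell^p$. We define $F=A$ through its columns $Ae_\iota=y+a_\iota$, $\iota\in\Gamma$, and assign the $a_\iota$ gradually. The output is treated as an additional query $Ax$.

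Suppose that query $k$ asks for $Ax$. Choose a finitely supported unit vector $b_k\in\ell^p$ that is annihilated by all functionals queried so far, with support disjoint from those of $y$ and of the earlier $b_i$. This is possible because only finitely many linear conditions are imposed. Set $a_\iota:=b_k$ for all unassigned $\iota$ in the support of $x$, which determines $Ax$.

A query $A^\star w$ is answered as though all unassigned $a_\iota$ were zero. Later assignments do not alter this answer. At the end, set the remaining $a_\iota$ to zero. Some indices do remain, because supports are countable. Hence $Az=y$ has a solution of norm one, and $\|A\|\le2$.

For the output $x$ there are at most $n+1$ coefficients $m_k$ with

$$Ax-y=\Big(\sum_km_k-1\Big)y+\sum_km_kb_k .$$

The supports are disjoint, so Hölder's inequality gives

$$1\le\Big|\sum_km_k-1\Big|+\sum_k|m_k|\le(n+2)^{1/p^*}\|Ax-y\|.\qquad■$$

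Meeting the discrepancy principle thus requires $n\ge(\tau\delta)^{-p^*}-2$ in the worst case. The exponent in Theorem 5.1(iii) is therefore optimal in case (I).

### b) The number of nonlinear evaluations

**Proposition 6.2.** *Let $0<L<1$, $\mathcal X=\mathcal Y=\mathbb R$, $A(x)\equiv1$ and $y=0$. For every method and every $n$ there is a problem satisfying (A1)–(A4) such that the first $n$ evaluation points all have residual at least $\frac12(L/12)^n$.*

**Proof.** Condition (3) holds if all difference quotients of $F$ lie in $[1/(1+L),1]$. Write this interval as $[m-\kappa,m+\kappa]$, so that $m\ge\frac12$ and $\kappa/m=L/(2+L)$.

We construct functions $F_k$ with such difference quotients. Each $F_k$ has slope $m$ on an interval $I_k$ of radius $\rho_k$ centred at its zero. Start with $F_0(x)=mx$ and $\rho_0=1$, and consider

$$F_{k+1}(x):=F_k(x)\pm\kappa\min\{\rho_k/2,\operatorname{dist}(x,\mathbb R\setminus I_k)\},\qquad\rho_{k+1}:=\frac{\kappa\rho_k}{4m}.$$

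The zero moves by $\mp2\rho_{k+1}$. The two possible intervals $I_{k+1}$ are disjoint and lie in the middle half of $I_k$, where the slope remains $m$. Choose the sign so that the next evaluation point is outside $I_{k+1}$, and answer with $F_{k+1}$.

Later changes occur only inside $I_{k+1}$, so $F:=F_n$ agrees with the first $n$ answers. Outside $I_n$, monotonicity gives $|F|\ge m\rho_n\ge\frac12(L/12)^n$. ■

Hence the logarithm in Theorem 5.1(ii) is necessary for every $L>0$.

### c) The assumption on the data space

For $L<1/3$, a logarithmic number of linearizations suffices in general Banach spaces [15]. The last example shows that this fails for larger $L$, even when the linearization is constant and completely known. As in Proposition 6.2, the operator is Lipschitz continuous but need not be differentiable.

**Proposition 6.3.** *Let $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^{3n}$ carry the maximum norms, and let $y=0$. There is a fixed operator $A$ with $\|A\|=5$ and the following property. For every method there is a problem satisfying (A2)–(A4), with $A(x)\equiv A$, $L=10/11$ and $D=2$, such that the first $n$ evaluation points all have residual at least $11/2$.*

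**Proof.** Index the last $2n$ coordinates of $\mathcal Y$ by pairs $(i,\varsigma)$ with $1\le i\le n$ and $\varsigma=\pm1$. Set

$$Ax:=\big(5x,\ (-\varsigma x_i)_{i,\varsigma}\big).$$

For $\sigma\in\{-1,1\}^n$ define $V:=\{x:\min_i\sigma_ix_i\le\frac12\}$, $\alpha_1:=1$, and

$$\alpha_i(x):=\min\Big\{1,\ 2\big(\min_{j<i}\sigma_jx_j\big)_+\Big\},\qquad i\ge2.$$

For $x\in V$, let $b(x)\in\mathcal Y$ vanish in the first $n$ coordinates, and put

$$b(x)_{i,\sigma_i}:=4+2\alpha_i(x),\qquad b(x)_{i,-\sigma_i}:=4.$$

Set $b(\sigma):=-A\sigma$ and $F(x):=Ax+b(x)$ on $V\cup\{\sigma\}$. Then $F(\sigma)=0$.

Let $x\in V$, and let $i$ be the first index with $\sigma_ix_i\le\frac12$. Then $\alpha_i(x)=1$, and so

$$\|F(x)\|\ge6-\sigma_ix_i\ge\tfrac{11}2.$$

Inspection of the coordinates gives $\|b(x)-b(\sigma)\|=5\le\frac{10}{11}\|F(x)-F(\sigma)\|$. For $x,\tilde x\in V$ we have

$$\|b(\tilde x)-b(x)\|\le4\|\tilde x-x\|\le\tfrac45\|F(\tilde x)-F(x)\|.$$

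Consequently, $\Phi(F(x)):=b(x)$ defines a map with Lipschitz constant $10/11$ on $F(V\cup\{\sigma\})$. Extend each coordinate of $\Phi$ to $\mathcal Y$ with the same constant.

For every $x\in\mathcal X$, the equation $v=Ax+\Phi(v)$ has a unique solution by the contraction principle. Setting $F(x):=v$ extends $F$ to $\mathcal X$, and

$$F(\tilde x)-F(x)-A(\tilde x-x)=\Phi(F(\tilde x))-\Phi(F(x)).$$

This gives (3) with $L=10/11$.

It remains to choose $\sigma$. When the $k$-th evaluation point $x$ is submitted, fix $\sigma_k$ so that $\sigma_kx_k\le0$. Then $x\in V$ and $\alpha_i(x)=0$ for $i>k$. The answer $F(x)$ thus depends only on $\sigma_1,\dots,\sigma_k$, and its norm is at least $11/2$. ■

## 7 Conclusions

Convexity of the solution space is not needed to meet the discrepancy principle at bounded cost under the tangential cone condition with $L<1$. An equivalent $p$-smooth norm on the data space, together with (A2)–(A4), gives $O(\log(1/\delta))$ nonlinear evaluations and $O(\delta^{-p^*})$ linear steps. These orders are optimal for deterministic methods when the solution space is unrestricted. The output satisfies the same inequalities as the residual method, up to the factor in the residual, and inherits its convergence theory. Two questions remain open: whether the constants can be made polynomial in $1/\gamma$, and whether an example like Proposition 6.3 exists in every data space that violates (A1).
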